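# Noise Intolerance of Parity Functions via Subexponential Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity functions are the standard example of a class which is easy to learn from correct labels and is believed to be hard to learn from noisy ones. This belief is usually taken as an assumption. We derive it from the subexponential hardness of *Learning with Errors* (LWE).

We show that a polynomial time algorithm which learns parities under every distribution, at any one fixed positive rate of random classification noise, solves $n$-dimensional LWE (with Gaussian error of width $\sqrt n$ and a suitable power of two as modulus) in time $2^{\tilde O(\sqrt n)}$. The same time bound, for the decision version of LWE, follows from an algorithm which learns parities of $D$ variables under the *uniform* distribution at noise rate $\frac12-D^{-c}$, for any fixed $c>0$. Both results allow arbitrary hypotheses. Under the same hardness assumption we obtain a class whose primal and dual learning problems are both easy, but which is hard to learn from membership queries with persistent noise.

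## 1 Introduction

In the random classification noise model of Angluin and Laird [2], each label is flipped independently with probability $\eta<\frac12$. Such noise has little effect on the number of examples needed for learning. Its effect on the running time is much less clear. Kearns [15] showed that every algorithm which uses only *Statistical Queries* can tolerate it. Fine, Gilad-Bachrach, Mendelson and Tishby [8] gave a different sufficient condition, in the presence of membership queries: the *dual* learning problem should be efficiently learnable and *dense*.

Both approaches stop at the same class. Parities have no efficient statistical query algorithm, and although they are self-dual, they are not dense. The authors of [8] point to the presumed hardness of noisy parities as a sign that their conditions lie near the true boundary of noise tolerance. The purpose of this study is to base that hardness on an independent problem.

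The existing evidence is of several kinds. The lower bound of [15] concerns a restricted family of algorithms, which the algorithm of Blum, Kalai and Wasserman [4] outperforms. Håstad's NP-hardness result [13] concerns adversarial labels and hypotheses which are themselves parities. Feldman, Gopalan, Khot and Ponnuswami [7] reduce other learning problems under the uniform distribution, such as DNF and juntas, to noisy parities. The closest results are those of Brakerski, Lyubashevsky, Vaikuntanathan and Wichs [5] and of Yu and Zhang [21]. They obtain hardness at noise rates close to $\frac12$ from worst-case decoding of certain binary linear codes, which is again a problem about noisy equations modulo 2.

We start from Regev's Learning with Errors problem [16], which is supported by reductions from worst-case lattice problems. Its errors are small integers of size about $\sqrt n$. Their parities are almost exactly uniform, so reducing the equations modulo 2 destroys the signal. We know of no earlier reduction from LWE with such errors to learning parities with random classification noise.

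Throughout, $D$ is the number of variables of a parity and $n$ is the dimension of an LWE instance. A learner is *efficient* if it runs in time polynomial in the length of an instance and in $1/\epsilon$, and with probability $0.99$ outputs a circuit whose error relative to the target is at most $\epsilon$. The learner may know $\eta$, and fixed noise rates are taken to be rational. We write $\chi_n$ for the Gaussian distribution with standard deviation $\sqrt n$, rounded to the nearest integer. Logarithms are to base 2, and $C$ denotes absolute constants.

Our main result applies to every fixed noise rate, however small.

**Theorem 1.** *Fix $0<\eta<\frac12$. Suppose that parities are efficiently learnable under all distributions at noise rate $\eta$. Let $q$ be the least power of two exceeding $\sqrt n\log^{61}n$. Then the search problem $\mathrm{LWE}(n,q,\chi_n)$ can be solved in time*

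$$2^{\sqrt n\,\log^{O(1)}n}. \tag{1}$$

The learner is used on a single samplable distribution for each $n$, which does not depend on the target. At a higher noise rate we can take this distribution to be uniform.

**Theorem 2.** *Fix $c>0$. Suppose that parities of $D$ variables are efficiently learnable to error $\frac14$ under the uniform distribution at noise rate $\frac12-D^{-c}$. Then for $26\sqrt n\le q\le n$ the decision problem $\mathrm{LWE}(n,q,\chi_n)$ can be solved in time*

$$2^{O(\sqrt{n\log n})}. \tag{2}$$

The best classical algorithms known to us for these parameters take time exponential in $n$. Our last theorem returns to the model of [8]. It shows that the density requirement there cannot simply be omitted.

**Theorem 3.** *Assume that LWE is subexponentially hard (Definition 2). Then there is a class whose primal and dual problems are both efficiently learnable, but which, for every fixed $0<\eta<\frac12$, is not efficiently learnable from examples and membership queries with persistent noise of rate $\eta$. This holds on distributions for which polynomially many noisy examples would suffice with unlimited computation.*

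Several ingredients are borrowed. Replacing an LWE sample by a list of monomials goes back to Arora and Ge [3], and a similar expansion is used in [6, 20] to prove hardness for halfspaces with Massart or adversarial noise. The averaging over sublattices in section 3 is the device behind the Minkowski–Hlawka theorem [17]. The first half of section 5 is a variant of the reduction to sparse secrets of Gupte, Vafa and Vaikuntanathan [12], which builds on [11]. Discarding part of an instance in order to make its noise random appears in [7]. Section 6 uses the signature method of Angluin and Kharitonov [1]. The main new ingredient is Proposition 1, which converts smooth additive error into label noise whose rate is *exactly the same at every instance*.

Section 2 recalls the LWE problem, and section 3 studies the error distributions which can be manufactured from it. Theorems 1, 2 and 3 are proved in sections 4, 5 and 6. Section 7 lists what remains open. Appendix A treats a simpler class, for which polynomial hardness of LWE is enough.

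## 2 The Learning with Errors Problem

Let $\chi$ be a symmetric distribution on $\mathbb Z$ with $\mathbb E_{e\sim\chi}|e|\le\sigma$, where $\sigma\ge1$. For $\chi_n$ we may take $\sigma=2\sqrt n$.

**Definition 1.** *A sample of $\mathrm{LWE}(n,q,\chi)$ with secret $s\in\mathbb Z_q^n$ is a pair $(v,\langle v,s\rangle+e)\in\mathbb Z_q^n\times\mathbb Z_q$, where $v$ is uniform and $e\sim\chi$ is independent of $v$. An algorithm may draw as many independent samples as its running time allows. The* search *problem is to find $s$. The* decision *problem is to tell samples with a uniformly chosen secret from uniformly random pairs. In both cases the answer should be correct with probability $\frac23$.*

When $q\gg\sigma$, a candidate secret can be checked on fresh samples. Hence a solution of the search problem solves the decision problem.

**Definition 2.** *LWE is* subexponentially hard *if there is $\gamma>0$ such that, for every efficiently computable modulus $2\le q(n)\le n$, no algorithm with running time $2^{n^{1/2+\gamma}}$ solves the decision problem $\mathrm{LWE}(n,q,\chi_n)$ for infinitely many $n$.*

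Under this assumption, the learners in Theorems 1 and 2 do not exist.

Regev [16, Theorem 1.1] proved that a polynomial time algorithm for the search problem $\mathrm{LWE}(n,q,\chi_n)$, with $q>\sqrt{2\pi n}$, gives a polynomial time quantum algorithm which approximates the length of the shortest vector of every $n$-dimensional lattice within a factor $\tilde O(q\sqrt n)$. His reduction, run with subexponentially many samples, is the usual ground for assumptions such as Definition 2 (cf. [6, 20]). Our theorems are stated for LWE itself and do not depend on that extension.

The obvious way to obtain a Boolean label from a pair $(v,u)$ is to ask whether $u-\langle v,s\rangle$ lies in a given interval. The mistakes then cluster near the ends of the interval, and a learner designed for random noise owes us nothing on such data. We therefore have to reshape the error without knowing $s$.

Write three samples together as $(A,\,As+e)$, where $A\in\mathbb Z_q^{3\times n}$ and $e\sim\chi^3$. For $M\in GL_3(\mathbb Z_q)$ and $c\in\mathbb Z_q^3$ we can apply the map

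$$(A,u)\mapsto(MA,\;Mu+c). \tag{3}$$

The matrix $MA$ is uniform and independent of $(M,c,e)$. The secret is unchanged, and the error becomes $Me+c$.

**Definition 3.** *A function $f:\mathbb Z_q^3\to[0,\infty)$ is* reachable *if there is a random pair $(M,c)\in GL_3(\mathbb Z_q)\times\mathbb Z_q^3$, independent of $e\sim\chi^3$, such that the probability that $Me+c=z$ is proportional to $f(z)$.*

Positive constants are reachable, and so are sums and positive multiples of reachable functions.

## 3 Reachable Noise Distributions

In this section $q$ is a power of two. Our aim is to reach functions which take just two values and jump sharply between them.

**Proposition 1.** *Let $0<\eta<\frac12$ and $q\ge C\sigma\eta^{-21}\log^{60}q$. There is an explicit box $P=\{0,\dots,L-1\}^3\subset\mathbb Z_q^3$, with $(\eta/\log q)^{C}\le L/q\le\frac14$, such that both*

$$f_1=\eta+(1-2\eta)1_P\qquad\text{and}\qquad f_0=1-f_1 \tag{4}$$

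*are reachable.*

### 3.1 Waves

Put $\psi(t)=\exp(2\pi it)$. For a function on $\mathbb Z_q^3$, or on the torus $(\mathbb R/\mathbb Z)^3$, let $\|f\|_A$ be the sum of the absolute values of its Fourier coefficients. This norm dominates the supremum norm. It does not increase when a function on the torus is restricted to the points $z/q$, $z\in\mathbb Z_q^3$. All distances in this section are measured in this norm.

**Definition 4.** *A $K$-*wave *is a real function on $\mathbb Z_q^3$ of the form $z\mapsto p(Mz)$, where $M\in GL_3(\mathbb Z_q)$ and*

$$p(z)=\sum_{h\in\mathbb Z^3,\ \|h\|_\infty\le K}c_h\,\psi(\langle h,z\rangle/q).$$

*Let $\mathcal V_K$ be the real linear span of the $K$-waves, and let $\mathcal C_K$ be the cone of sums of nonnegative $K$-waves.*

The first lemma turns an approximation into an exact statement.

**Lemma 1.** *Let $0<\delta<1$, $K\ge 1$ and $q\ge1100K^4\sigma/\delta$. If $f\in\mathcal V_K$, $f\le1$ and $\operatorname{dist}(f,\mathcal C_K)<\delta$, then $f+3\delta$ is reachable.*

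**Proof:** Write $f=g+g'$ with $g\in\mathcal C_K$ and $\|g'\|_A<\delta$. Since $g'\in\mathcal V_K$, each frequency $\xi$ of $g'$ has the form $M^{\mathsf T}h$ with $\|h\|_\infty\le K$. Thus

$$|\hat g'(\xi)|+\operatorname{Re}\big(\hat g'(\xi)\,\psi(\langle\xi,z\rangle/q)\big)$$

is a nonnegative $K$-wave. Summing over $\xi$ shows that $g'+\|g'\|_A\in\mathcal C_K$. Hence $f+\delta\in\mathcal C_K$, and its mean is at most 2.

It now suffices to show that if $p(Mz)$ is a nonnegative $K$-wave with mean $c_0>0$, then $p(Mz)+\delta c_0$ is reachable. Since $2K<q$, the $c_h$ are the Fourier coefficients of $p$, so $|c_h|\le c_0$. Set $\theta_h=\mathbb E\,\psi(-\langle h,e\rangle/q)$. Then $|\theta_h-1|\le6\pi K\sigma/q\le\frac12$. The real function

$$p'(z)=\sum_h c_h\theta_h^{-1}\psi(\langle h,z\rangle/q)$$

satisfies $\mathbb E\,p'(z-e)=p(z)$ and

$$|p'-p|\le c_0\,(2K+1)^3\cdot12\pi K\sigma/q\le\delta c_0 .$$

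Therefore we may draw $c$ with probability proportional to $p'(c)+\delta c_0$. The distribution of $M^{-1}(e+c)$ is then proportional to $p(Mz)+\delta c_0$. □

### 3.2 Approximating a narrow tent

A *tent* is a function on the torus of the form

$$\varphi(z)=\prod_{i=1}^3\big(1-|z_i-t_i|/w_i\big)_+ ,$$

where $|\cdot|$ is the distance on $\mathbb R/\mathbb Z$. The point of the next lemma is that $K$ does not grow as the widths $w_i$ shrink.

**Lemma 2.** *Let $T\ge2$ be an integer and $K=3T^5$. If $0<w_1,w_2,w_3\le1/(4T^3)$, then the restriction of $\varphi$ to $\mathbb Z_q^3$ is within distance $C/T$ of $\mathcal C_K$.*

The idea is to repeat the tent along a random cyclic subgroup of the torus. The resulting periodic function has few significant frequencies, so it is close to a wave. On average the extra copies spread out into a small, almost constant function.

**Proof:** Put $V=w_1w_2w_3$. The Fourier coefficients of a one dimensional tent of width $w$ have absolute values $w\big(\frac{\sin\pi wk}{\pi wk}\big)^2$. These sum to 1, and each is at most $\min(w,1/(\pi^2wk^2))$. Hence $\|\varphi\|_A=1$ and $|\hat\varphi|\le V$.

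Let $B=\{\xi\in\mathbb R^3:|\xi_i|\le T/w_i\}$, and let $B^*$ be the set of integer points of $B$ with no zero coordinate. Then

$$\sum_{\xi\notin B^*}|\hat\varphi(\xi)|\le\frac2T+w_1+w_2+w_3\le\frac3T. \tag{5}$$

Choose a prime $r$ with $1/(TV)\le r\le2/(TV)$. It is odd and $rw_i\ge1$, so

$$r\sum_{\xi\in r\mathbb Z^3}|\hat\varphi(\xi)|\le rV\prod_i\Big(1+\frac1{3r^2w_i^2}\Big)\le\frac5T. \tag{6}$$

*Periodization.* Draw $a$ uniformly from $\mathbb Z_r^3$, and let $\Lambda_a=\{\xi\in\mathbb Z^3:\langle\xi,a\rangle\equiv0\bmod r\}$. Define the nonnegative function

$$\Phi_a(z)=\sum_{j=0}^{r-1}\varphi(z+ja/r)=r\sum_{\xi\in\Lambda_a}\hat\varphi(\xi)\,\psi(\langle\xi,z\rangle).$$

Each $\xi\notin r\mathbb Z^3$ belongs to $\Lambda_a$ with probability exactly $1/r$. By (6),

$$\|\mathbb E\,\Phi_a-\varphi\|_A\le5/T. \tag{7}$$

Call $a$ *good* if $|\Lambda_a\cap B|\le T^5$. For good $a$ let $\Phi'_a$ be the part of $\Phi_a$ with frequencies in $B$. For all other $a$ let $\Phi_a'=0$.

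*The restriction of $\Phi_a'$ is a $K$-wave.* Let $a$ be good, and measure Euclidean lengths and volumes after rescaling the axes so that $B=[-1,1]^3$. By Hermite's inequality [19, section 6.2], $\Lambda_a$ has a basis $b_1,b_2,b_3$ with $\prod_i\|b_i\|\le(4/3)^{3/2}\det\Lambda_a$. If $\xi=\sum_i h_ib_i\in B$, Cramer's rule gives

$$|h_i|\,\|b_i\|\le(4/3)^{3/2}\|\xi\|\le3 .$$

The set $B$ contains at least $1/\|b_i\|$ integer multiples of $b_i$. Thus $1/\|b_i\|\le T^5$ and $|h_i|\le K$. The index of $\Lambda_a$ in $\mathbb Z^3$ is 1 or $r$. Hence the integer matrix with rows $b_1,b_2,b_3$ has odd determinant and is invertible modulo $q$, as required.

*Little is lost by the truncation.* The $2\times2$ minors of two integer points of $B$ have absolute value at most $2T^2\max_iw_i/V<r$. Hence two such points which are linearly independent over $\mathbb Q$ remain so modulo $r$, and their memberships in $\Lambda_a$ are independent events.

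For $\xi\in B^*$ let $\ell(\xi)$ be the number of points of $B^*$ parallel to $\xi$. Since $B$ contains at most $27T^3/V$ integer points,

$$\mathbb E\big[\,|\Lambda_a\cap B|\ \big|\ \xi\in\Lambda_a\big]\le1+\ell(\xi)+27T^4 .$$

A parallel pair in $B^*$ has the form $(g\zeta,g'\zeta)$, with integers $g\ge1$, $g'\ne0$ and an integer vector $\zeta$ with no zero coordinate. Given $u=\max(g,|g'|)$, there are at most $4u$ choices of $(g,g')$ and at most $8T^3/(u^3V)$ choices of $\zeta$. Summing over $u$ gives $\sum_{\xi\in B^*}\ell(\xi)\le53T^3/V$. By Markov's inequality,

$$\sum_{\xi\in B^*}|\hat\varphi(\xi)|\,\Pr[a\text{ is not good}\mid\xi\in\Lambda_a]\le\frac{1+53T^3+27T^4}{T^5}\le\frac{81}T. \tag{8}$$

Now split the frequencies of $\Phi_a-\Phi_a'$ into those in $r\mathbb Z^3$, the remaining ones outside $B^*$, and the remaining ones in $B^*$. By (6), (5) and (8) respectively, $\mathbb E\|\Phi_a-\Phi_a'\|_A\le89/T$.

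Finally, $\Phi_a'+\|\Phi_a-\Phi_a'\|_A\ge\Phi_a\ge0$. The left side restricts to a nonnegative $K$-wave, so its average over $a$ lies in $\mathcal C_K$. By (7), this average is within distance $183/T$ of $\varphi$. □

### 3.3 Proof of Proposition 1

Let $T$ be the least power of two exceeding $C_1\eta^{-1}\log^3q$, where $C_1$ is a large constant. Put $K=3T^5$, $L=q/(4T^3)$ and $I=\{0,\dots,L-1\}$, so that $P=I^3$. The assumption on $q$ ensures that $L\ge2$ and that Lemma 1 applies with $\delta=\eta/3$.

We apply that lemma to $(1-2\eta)1_P$ and to $(1-2\eta)(1-1_P)$. It is enough to show that $1_P\in\mathcal V_K$, and that both $1_P$ and $1-1_P$ are at distance less than $\eta/3$ from $\mathcal C_K$.

*Membership in $\mathcal V_K$.* The Fourier transform of $1_I$ on $\mathbb Z_q$ vanishes at the nonzero multiples of $q/L=4T^3$. Hence every nonzero frequency of $1_P$ equals $2^j\xi$, where $2^j<4T^3\le K$ and $\xi$ has an odd coordinate. Such a $\xi$ is a row of a matrix in $GL_3(\mathbb Z_q)$. Thus $1_P\in\mathcal V_K$.

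*The box.* Set $\Delta_w(y)=(1-|y|/w)_+$ and $R_w(y)=\min(y_+/w,1)$. Since

$$R_w(y)-R_{2w}(y)=\tfrac12\Delta_w(y-w),$$

the function $R_1-R_{2^j}$ is a sum of $j$ one dimensional tents of height $\frac12$. At every integer $y$,

$$1_I(y)=\Delta_1(y)+\Delta_{L/2}(y-L/2)+(R_1-R_{L/2})(y)+(R_1-R_{L/2})(L-y).$$

Multiply three copies of this identity and rescale by $1/q$. This writes $1_P$ as a combination, with coefficients in $[0,1]$, of $O(\log^3q)$ tents of widths at most $1/(4T^3)$. By Lemma 2, $\operatorname{dist}(1_P,\mathcal C_K)=O(T^{-1}\log^3q)$.

*Its complement.* At the integers, the function

$$\tau(y)=1_I(y)+(R_1-R_L)(-y)+(R_1-R_L)(y-L+1)$$

agrees with the trapezoid which equals 1 on $[0,L-1]$ and falls linearly to 0 over a length $L$ on each side. Write

$$1-1_P=(1-\tau^{\otimes3})+(\tau^{\otimes3}-1_P).$$

The second term is again a combination of $O(\log^3q)$ tents as above.

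The first term is nonnegative. With $w=L/q$, the $k$-th Fourier coefficient of the rescaled trapezoid is at most $\min(2w,1/(\pi^2wk^2))$ in absolute value. So the trapezoid has norm $O(1)$, and its frequencies beyond $K$ contribute $O(1/(wK))=O(T^{-2})$. Truncating $1-\tau^{\otimes3}$ and adding a constant of that size gives a nonnegative $K$-wave, with $M$ the identity.

Both distances are therefore $O(T^{-1}\log^3q)$, which is less than $\eta/3$ when $C_1$ is large. □

## 4 Parities at a Fixed Noise Rate

Let $q$ be as in Theorem 1. For large $n$, Proposition 1 applies with $\chi=\chi_n$. Let $P$ be its box and $\mu=|P|/q^3$. An instance is a pair $x=(A,u)\in\mathbb Z_q^{3\times n}\times\mathbb Z_q^3$, written as a string of $m=3(n+1)\log q$ bits. The target is

$$F_s(A,u)=1_P(u-As).$$

Because $q$ is a power of two, this target has low degree modulo 2.

**Lemma 3.** *For every $s$, the function $F_s$ is a polynomial over $\mathbb F_2$ of degree less than $3q$ in the bits of $x$.*

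**Proof:** By Lucas' theorem, for $0\le t<q$ the value of $\binom zt\bmod2$ depends only on $z\bmod q$. These $q$ functions form a triangular system on $\{0,\dots,q-1\}$, so they span all functions from $\mathbb Z_q$ to $\mathbb F_2$.

Each coordinate of $u-As$ is congruent modulo $q$ to $\sum_lk_lx_l$, for some nonnegative integers $k_l$. The number $\binom{\sum_lk_lx_l}{t}$ is the $t$-th elementary symmetric polynomial of a list in which $x_l$ appears $k_l$ times. Hence every Boolean function of one coordinate has degree less than $q$, and $F_s$ is a product of three such functions. □

Let $\operatorname{mon}(x)\in\mathbb F_2^D$ list the multilinear monomials of degree less than $3q$ in the bits of $x$. Then $D\le(m+1)^{3q}=2^{O(q\log n)}$, and $F_s(x)$ is a parity of $\operatorname{mon}(x)$. The reduction is as follows.

1. For $y\in\{0,1\}$, compute a distribution $\pi_y$ on pairs $(M,c)$ which reaches the function $f_y$ of (4).
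2. Whenever the learner asks for an example:
   - Draw $y\in\{0,1\}$ with probability equal to the mean of $f_y$.
   - Draw $(M,c)$ from $\pi_y$, and apply (3) to three fresh LWE samples to obtain $x$.
   - Return $(\operatorname{mon}(x),y)$.
3. Run the learner with $\epsilon=\mu/16$, and regard its hypothesis as a function $H$ of $x$.
4. For each $j\le n$ and $g\in\mathbb Z_q$, estimate $\Pr[H(x)\ne H(x')]$. Here $x=(A,u)$ and $w\in\mathbb Z_q^3$ are uniform, and $x'$ results from adding $w$ to the $j$-th column of $A$ and $gw$ to $u$. Output as $s_j$ the value $g$ with the smallest estimate.

**Proof of Theorem 1:** In step 2, let $z=u-As$ be the error of the new instance. The pair $(z,y)$ has probability $f_y(z)/q^3$ and is independent of the uniform matrix $A$. Since $f_0+f_1=1$, the instance $x$ is uniform. By (4),

$$\Pr[y\ne F_s(x)\mid x]=\eta\qquad\text{for every }x.$$

The learner thus sees a parity with random classification noise of rate $\eta$. With probability $0.99$, its hypothesis satisfies $\Pr[H\ne F_s]\le\mu/16$.

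In step 4, both $x$ and $x'$ are uniform, and the error of $x'$ is $z+(g-s_j)w$. If $g=s_j$, the estimated probability is therefore at most $\mu/8$. If $g\ne s_j$, then $(g-s_j)w$ is uniform in a subgroup containing $(q/2,0,0)$. The box $P$ is disjoint from its translate by this vector, so it occupies at most half of any coset of the subgroup. Hence $\Pr[F_s(x)\ne F_s(x')]\ge\mu/2$, and the estimated probability is at least $3\mu/8$. Polynomially many trials recover all of $s$.

Step 1 is a linear program with at most $q^{12}$ probabilities as unknowns, which minimizes the statistical distance to the desired distribution. By Proposition 1 the optimum is zero. Working with $\chi_n$ to $t$ bits gives a solution at distance $\operatorname{poly}(q)2^{-t}$, in time $\operatorname{poly}(q,t)$. For $t=D$, the error over the whole run is negligible. The total time is polynomial in $D$, which proves (1). □

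Note that, before the expansion into monomials, each example is produced in time polynomial in $n$ and the precision $t$. So the argument also reduces LWE to learning polynomials over $\mathbb F_2$ of degree $\tilde O(\sqrt m)$ in $m$ variables, under the uniform distribution, at any fixed noise rate.

## 5 The Uniform Distribution via the Dual Learning Problem

In the dual of a learning problem, an instance plays the role of the target, and the examples are the values which random concepts take on it. In [8], a clean dual sample is used to locate instances that resemble a given one. Here we use a *noisy* dual sample as a new description of the instance.

The dual of LWE is again LWE, so this description looks uniformly random. If enough concepts are sampled, the target is a sum of a few of them. Rounding each entry of the description to one bit then turns this sum into a parity.

Let $k=\lceil\sqrt{n\log q}\,\rceil$, $N=2^{c'k}$, $D=kN$ and $\beta=2D^{-c}$. Here $c'\ge2$ is an integer constant, large enough that $\beta\le2^{-2k-1}$. Put $\theta=\mathbb E_{e\sim\chi_n}\psi(e/q)$. This number is real, and $\theta\ge1-4\pi\sqrt n/q\ge\frac12$. Hence

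$$\lambda=\beta\,2^k\theta^{-k-1}\le1 .$$

Index the $D$ coordinates by pairs $(j,t)\in[k]\times[N]$, and write Boolean values as $\pm1$. Given $(a,b)\in\mathbb Z_q^D\times\mathbb Z_q$, its *rounding* $(x,y)$ consists of independent signs with means

$$\mathbb E\,x_{j,t}=\cos(2\pi a_{j,t}/q),\qquad\mathbb E\,y=\lambda\cos(2\pi b/q).$$

As before, all probabilities are implemented with negligible error.

**Lemma 4.** *Let $S$ be a set of $k$ coordinates. Suppose that $a$ is uniform and $b=\sum_{i\in S}a_i+e_0-e_1-\dots-e_k$, where the $e_j\sim\chi_n$ are independent of each other and of $a$. Then $x$ is uniform, and $y$ is the parity $\prod_{i\in S}x_i$ with random classification noise of rate $\frac12-D^{-c}$.*

**Proof:** The pairs $(a_i,x_i)$ are independent, and each $x_i$ is unbiased. As $q\ge3$,

$$\mathbb E[\psi(a_i/q)\mid x_i]=\frac1q\sum_{g\in\mathbb Z_q}\psi(g/q)\big(1+x_i\cos(2\pi g/q)\big)=\frac{x_i}2 .$$

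Therefore

$$\mathbb E[y\mid x]=\lambda\operatorname{Re}\mathbb E[\psi(b/q)\mid x]=\lambda\theta^{k+1}2^{-k}\prod_{i\in S}x_i=\beta\prod_{i\in S}x_i .\qquad\square$$

Define a *test* on a stream of pairs $(a,b)$ as follows. It rounds the pairs and runs the learner on them, stopping it at its time bound. It then estimates the correlation between the hypothesis and the label on $O(\beta^{-2})$ further examples, and accepts if the estimate exceeds $\beta/4$.

In the situation of Lemma 4, a hypothesis with error at most $\frac14$ has correlation at least $\beta/2$. So the test accepts with probability at least $0.98$. If the values $b$ are uniform and independent of everything else, it accepts with probability at most $0.01$.

**Proof of Theorem 2:** Draw independent uniform vectors $s_{j,t}\in\mathbb Z_q^n$ once and for all. Each element of the stream is built from a fresh uniform $v\in\mathbb Z_q^n$ by setting

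$$a_{j,t}=\langle v,s_{j,t}\rangle+e_{j,t}, \tag{9}$$

with fresh errors $e_{j,t}\sim\chi_n$. The test never sees $v$. Consider four experiments, and let $p_1,\dots,p_4$ be their acceptance probabilities.

1. The value $b$ is uniform.
2. The value $b$ is $\langle v,s\rangle+e_0$, for an independent uniform secret $s$.
3. As in experiment 2, but $s=\sum_js_{j,t_j}$, where $t_1,\dots,t_k\in[N]$ are uniform. Call the coordinates $(j,t_j)$ *special*.
4. As in experiment 3, but all non-special coordinates of $a$ are replaced by fresh uniform values.

We have seen that $p_1\le0.01$.

The maps $(t_1,\dots,t_k)\mapsto\sum_js_{j,t_j}$ form a universal hash family from $[N]^k$ to $\mathbb Z_q^n$, and $N^k\ge q^{2n}$. By the leftover hash lemma [14], the joint distributions of $((s_{j,t}),s)$ in experiments 2 and 3 are within statistical distance $\frac12\sqrt{q^n/N^k}$. Hence $|p_2-p_3|=o(1)$.

In experiment 4, the $k$ special vectors are linearly independent modulo every prime divisor of $q$, except with probability at most $2^{k-n}\log q$. When they are, $(\langle v,s_{j,t_j}\rangle)_{j\le k}$ is uniform in $\mathbb Z_q^k$. Then $a$ is uniform and independent of the errors, and Lemma 4 applies. Hence $p_4\ge0.98-o(1)$.

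It follows that for large $n$ either $p_2-p_1\ge0.4$ or $p_4-p_3\ge0.4$. Each case gives a distinguisher for a stream of challenge pairs $(v,u)$.

- The first distinguisher builds $a$ by (9) and sets $b=u$. It runs experiment 2 on LWE samples and experiment 1 on uniform pairs.
- The second sets up experiment 3 and chooses one of the $D-k$ non-special coordinates at random. It places $u$ in that coordinate, fills the earlier non-special coordinates with uniform values, and computes the rest of $(a,b)$ itself. This is possible because $s$ does not depend on the vectors of the non-special coordinates. By telescoping, its acceptance probabilities on the two kinds of input differ by $(p_4-p_3)/(D-k)$.

So one of the two has advantage at least $0.4/D$. To amplify it, note that adding $\langle v,s'\rangle$ to $u$, for a uniform $s'$, produces a fresh uniform secret and leaves uniform pairs uniform. With $O(D^2)$ independent runs, estimate the acceptance probability of each distinguisher to within $0.04/D$, both on the challenge and on uniform pairs. Answer "LWE" if either pair of estimates differs by more than $0.2/D$. The running time is polynomial in $D=2^{O(\sqrt{n\log n})}$, which proves (2). □

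The learner is only required to succeed on parities of $k=O(\log D)$ variables.

## 6 Membership Queries and Persistent Noise

In the model of [8] the learner may also query instances of its choice, and the noise is *persistent*: an instance keeps the label it first received. Parities themselves are learnable in this model, by the Goldreich–Levin algorithm [10]. Following [1], we make the queries useless by attaching signatures to the instances.

The hardness of LWE gives one-way functions, and hence a strongly unforgeable signature scheme [18, 9]. In such a scheme a polynomial time algorithm, which sees the verification key and signatures of messages of its choice, has only negligible probability of producing a new valid pair of a message and a signature. We use $D$ as the security parameter.

An instance is a tuple $(\kappa,x,\rho,\varsigma)$, where $\kappa$ is a verification key, $x,\rho\in\mathbb F_2^D$, and $\varsigma$ is a purported signature. A concept is described by a key pair, with verification key $\kappa^*$, and a vector $z\in\mathbb F_2^D$. Its value is $\langle x,z\rangle\bmod2$ if $\kappa=\kappa^*$ and $\varsigma$ is a valid signature of $(x,\rho)$. Otherwise its value is 0.

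**Proof of Theorem 3:** The primal and dual classes both have $2^{\operatorname{poly}(D)}$ members. To learn either one without noise, it is therefore enough to find a consistent member. If there is no positive example, the zero function will do. In the primal problem, a positive example reveals $\kappa^*$, and a consistent $z$ is found by Gaussian elimination. In the dual problem, a positive example reveals a key pair for $\kappa$. A consistent $x$ is found by elimination, and signing it yields a consistent instance.

For the hardness claim, generate a key pair and run the reduction of section 4. Give each of its instances a fresh uniform $\rho$ and a signature. No instance now has probability above $2^{-D}$. So, up to a negligible error, persistent noise acts on polynomially many random examples as independent noise does. In particular, an unbounded learner succeeds by minimizing the number of disagreements [2].

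Suppose that an efficient learner with queries exists. Answer a query to an instance which was seen before with its earlier label. Answer any other query with a bit which equals 1 with probability $\eta$. This is the correct distribution unless the query carries the right key and a new valid signed message. The whole experiment, including the choice of a uniform LWE secret, takes time polynomial in $D$. Such a query therefore occurs with negligible probability.

The resulting hypothesis, composed with the signing procedure, is a randomized predictor for $F_s$ with error at most $\mu/16$. Step 4 of section 4 applies to it unchanged and recovers $s$ in time (1). This contradicts Definition 2. □

## 7 Concluding Remarks and Further Research

The sufficient conditions for noise tolerance in [8] and [15] leave out the parity functions. We have shown that, if LWE is subexponentially hard, no method can learn this class efficiently from noisy examples. Under the same assumption, efficient learnability of the primal and dual problems does not give noise tolerance, even with membership queries.

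Our reductions take time polynomial in $D$ and in the running time of the learner. Hence, if LWE with the above parameters requires time $2^{n^{1-o(1)}}$, then the learning problems in Theorems 1 and 2 require time $\exp\big((\log D)^{2-o(1)}\big)$. This is far below the upper bound $2^{O(D/\log D)}$ of [4].

Two restrictions remain. First, we have not obtained a fixed noise rate and the uniform distribution *simultaneously*. The rounding in section 5 loses a constant factor for each relevant variable, while the monomials in section 4 are far from independent. Second, the positive examples in section 4 are rare, so Theorem 1 uses the learner at accuracy $\epsilon=(\log\log D)^{-O(1)}$. A version of Proposition 1 for a set of density $\frac12$ would be a natural step towards hardness at constant accuracy.

## References

1. D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.
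2. D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.
3. S. Arora and R. Ge. New algorithms for learning in presence of errors. In *ICALP*, 2011.
4. A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4):506–519, 2003.
5. Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, and D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. In *EUROCRYPT*, 2019.
6. I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*, 2022.
7. V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2):606–645, 2009.
8. S. Fine, R. Gilad-Bachrach, S. Mendelson, and N. Tishby. Noise tolerant learnability via the dual learning problem. Institute of Computer Science, The Hebrew University, Jerusalem.
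9. O. Goldreich. *Foundations of Cryptography, Volume II: Basic Applications*. Cambridge University Press, 2004.
10. O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.
11. S. Goldwasser, Y. T. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. In *Innovations in Computer Science*, 2010.
12. A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *FOCS*, 2022.
13. J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.
14. J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.
15. M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.
16. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), article 34, 2009.
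17. C. A. Rogers. Existence theorems in the geometry of numbers. *Annals of Mathematics*, 48:994–1002, 1947.
18. J. Rompel. One-way functions are necessary and sufficient for secure signatures. In *STOC*, 1990.
19. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
20. S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.
21. Y. Yu and J. Zhang. Smoothing out binary linear codes and worst-case sub-exponential hardness for LPN. In *CRYPTO*, 2021.

## A An Example under Polynomial Hardness

If we only want some class which is harmed by noise, a prime modulus gives a much shorter argument. It rests on the familiar observation that multiplying an LWE sample by a random nonzero scalar makes its nonzero errors uniform.

Fix $0<\eta<\frac12$, put $\sigma=2\sqrt n$, and let $q$ be the least prime exceeding $12\sigma/\eta$. The concepts are the hyperplanes

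$$\{(v,u)\in\mathbb F_q^n\times\mathbb F_q:\ u=\langle v,s\rangle\}.$$

Without noise, the primal and dual problems are both learned efficiently by taking the affine hull of the positive examples.

Consider uniform instances with noise rate $\eta$. Conditioned on either value of the noisy label, the error $u-\langle v,s\rangle$ is independent of $v$. It equals 0 with a known probability between $\eta/q$ and $1/(\eta q)$, and is otherwise uniform on the nonzero residues.

Both conditional distributions can be produced from LWE samples. If we subtract $g$ from $u$ and multiply the sample by a uniform nonzero scalar, the new error equals 0 with probability $\Pr[e\equiv g]$, and is otherwise uniform on the nonzero residues. By Markov's inequality:

- Some $g$ with $|g|\le2\sigma$ has $\Pr[e\equiv g]\ge1/(10\sigma)\ge1/(\eta q)$.
- Some $g$ with $q/4\le|g|\le q/2$ has $\Pr[e\equiv g]\le12\sigma/q^2\le\eta/q$.

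Mixtures of these two choices give every probability in the required range.

Thus we can supply a learner with noisy examples, and step 4 of section 4, with $\mu=1/q$ and $w\in\mathbb F_q$, recovers $s$. The whole reduction takes time polynomial in $n$. By Regev's theorem, as stated in section 2, an efficient learner for this class at noise rate $\eta$ would give a polynomial time quantum algorithm which approximates the length of the shortest vector of every lattice within a factor $\tilde O(n)$.
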